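# WHY DOES A POINTWISE TRACE BOUND SUFFICE FOR ZEROTH-ORDER SGD? A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous parameter symmetry limits the positive trace of the Hessian. Anonymous (2026) showed that this gives two-point zeroth-order SGD (ZO-SGD) a query bound with no explicit dependence on the ambient dimension. The proof of their descent theorem uses harmonic extension, Poisson kernels, an anti-concentration estimate, and two nested case splits. We give a short elementary proof under the same hypotheses. One convex combination cancels the finite-difference error exactly, and the mean value inequality in a hyperplane bounds the remaining step. The argument also doubles the guaranteed contraction rate and reduces the smoothing error.

## 1 INTRODUCTION

Zeroth-order (ZO) methods can fine-tune very large models (Malladi et al., 2023), although their classical guarantees deteriorate with the dimension $d$ (Nesterov & Spokoiny, 2017). Anonymous (2026), henceforth *the source paper*, offers an explanation in two theorems. The first bounds the positive trace of the Hessian through the codimension of a symmetry orbit. The second turns this pointwise bound into a descent inequality for ZO-SGD on an open convex set.

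The first theorem has a short proof. The second carries nearly all the technical work, because the Hessian along a step and the finite-difference error both depend on the random direction. This raises a question:

> *Can these two dependencies be handled by elementary means, without strengthening any hypothesis?*

We show that they can, and we prove both theorems without using any result of the source paper.

1. **Exact cancellation of the finite-difference error.** We average the new iterate with one point of the query ball, chosen so that the error disappears. Two Taylor bounds compare the objective at the iterate with its value at this average (Lemma 2). All directions and samples are treated alike.
2. **Averaging in a hyperplane.** Given its component along the sample gradient, the error-free step is uniform on a sphere in the orthogonal hyperplane. The textbook mean value inequality then applies (Lemma 1).
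3. **The full theorem, with better constants.** The contraction factor improves from $1-\eta\nu/2$ to $1-\eta\nu$. The smoothing coefficient improves from $\eta L/\lambda^4+9/\lambda^2$ to $\eta L(1+1/\lambda)$ (Theorem 2).

## 2 RELATED WORK

**ZO bounds from a dominating matrix.** Malladi et al. (2023) and Zhang et al. (2024) bound the Hessian throughout a region by one matrix of small effective rank. Yue et al. (2023) obtain trace-dependent rates for the two-point method on quadratics. With one matrix, the curvature term reduces to a fourth-moment computation. Here no such matrix is assumed.

**ZO bounds from pointwise curvature.** The source paper contains the only earlier proof of Theorem 2 that we know. From it we keep the idea of comparing the update with a slightly shortened error-free step, using the upper curvature bound and the lower bound on $f$. We also keep its continuity argument for placing that step in the domain. Its comparison runs through the current iterate and fails for directions nearly orthogonal to the sample gradient, which forces the case splits. Ours runs through a point that moves with the error.

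Akiyama (2026) treats Gaussian directions under a two-sided trace-norm bound on all of $\mathbb R^d$, using the Gaussian Poincaré inequality and a Bochner identity. One step of that proof averages a Taylor remainder over rotations about an axis and bounds the axial and transverse parts separately. Lemma 1 rests on the same geometric idea, for which we claim no priority. We apply it directly to the step, which becomes possible once the error is cancelled. Peng et al. (2026) obtain rates under a pointwise positive-trace bound for a three-point method with exact function values. Neither result covers Theorem 2.

**Symmetry and classical tools.** The Hessian identity behind Theorem 1 appears in Kunin et al. (2021). The derivative formula for spherical means is standard (Evans, 2010, §2.2.2). Lemma 2 is a local form of the self-bounding argument for nonnegative smooth functions (see Srebro et al., 2010).

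## 3 MOTIVATING EXAMPLES AND PRELIMINARIES

Let $f(\theta)=\mathbb E_\xi[\mathcal L(\theta;\xi)]$. One step of ZO-SGD draws $\xi$ and an independent $v\sim\mathrm{Unif}(\mathbb S^{d-1})$, and sets

$$\widehat g_\mu=d\,\frac{\mathcal L(\theta+\mu v;\xi)-\mathcal L(\theta-\mu v;\xi)}{2\mu}\,v,\qquad \theta^+=\theta-\eta\widehat g_\mu. \tag{1}$$

### 3.1 Motivating Examples

Two familiar shortcuts are unavailable. First, a pointwise trace bound does not supply a dominating matrix of small trace.

**Example 1.** On the open unit ball, $f(\theta)=\frac1{12}\sum_i\theta_i^4$ has Hessian $\mathrm{diag}(\theta_i^2)$, of trace less than $1$. A matrix dominating all these Hessians has every diagonal entry at least $1$, so its trace is at least $d$.

Second, on a proper subdomain one cannot absorb the finite-difference error through the usual inequality $\|\nabla f\|^2\le2L(f-f^\star)$.

**Example 2.** On the slab $\{0<\theta_1<1\}$, the function $f(\theta)=\theta_1$ is invariant under translations of the other coordinates. It satisfies Assumptions 1–3 below with $L=K=1$, $\tau=f^\star=0$ and $\nu=1/2$. Yet $\|\nabla f\|=1$, while $f-f^\star$ can be arbitrarily small.

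Lemmas 1 and 2 take the place of these two shortcuts.

### 3.2 Invariant Objectives

**Assumption 1 (Invariance).** The function $f$ is $C^2$ on an open set $U\subseteq\mathbb R^d$. A Lie group $G$ acts smoothly, and $f(a\cdot\theta)=f(\theta)$ whenever $\theta$ and $a\cdot\theta$ lie in $U$.

For $\omega$ in the Lie algebra $\mathfrak g$, let $V_\omega(\theta)=\frac{d}{dt}\big|_{t=0}\exp(t\omega)\cdot\theta$. The orbit tangent space $T_\theta=\{V_\omega(\theta):\omega\in\mathfrak g\}$ has dimension $m_\theta$, codimension $k_\theta$, and orthogonal projector $P_\theta$.

Write $g=\nabla f(\theta)$ and $M=\nabla^2f(\theta)$. Replacing the negative eigenvalues of $M$ by zero gives $M_+$. Define

$$\ell_\theta=\|M_+\|_{\rm op},\qquad \delta_\theta=\|MP_\theta\|_{\rm op},\qquad \kappa_\theta=\sup_{q\in T_\theta,\ \|q\|=1}\ \inf_{\omega:\,V_\omega(\theta)=q}\|DV_\omega(\theta)\|_{\rm op},$$

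with $\kappa_\theta=0$ if $m_\theta=0$. When $\ell_\theta>0$, the effective rank is $r_{\rm eff}(M_+)=\operatorname{tr}(M_+)/\ell_\theta$. We drop the subscript $\theta$ when the point is fixed.

## 4 MAIN THEORETICAL RESULTS

The assumptions, theorems and corollary are numbered as in the source paper.

### 4.1 The Trace Bound from Symmetry

**Theorem 1** (Anonymous, 2026)**.** *Under Assumption 1, at any $\theta\in U$ with $\kappa<\infty$,*

$$\operatorname{tr}(M_+)\le k\ell+m\delta\le k\ell+m\kappa\|g\|. \tag{2}$$

*If $\ell>0$, then $r_{\rm eff}(M_+)\le\min\{d,k+\tau\}$ whenever $m\delta\le\tau\ell$, and in particular whenever $m\kappa\|g\|\le\tau\ell$.*

*Proof.* At most $k$ eigenvalues of $M$ can exceed $\delta$. See Appendix A.2. □

### 4.2 Descent and Convergence of ZO-SGD

**Assumption 2 (Uniform geometry).** Assumption 1 holds on a nonempty open convex set $U$. For some $L>0$, $1\le K\le d$ and $\tau\ge0$, every $y\in U$ satisfies $\ell_y\le L$, $k_y\le K$ and $m_y\delta_y\le\tau L$.

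**Assumption 3 (Polyak–Łojasiewicz).** For some finite $f^\star$ and some $\nu>0$, every $y\in U$ satisfies $0\le 2\nu(f(y)-f^\star)\le\|\nabla f(y)\|^2$. As in the source paper, $\nu$ is chosen to be at most $L$.

By Assumption 2 and the first inequality of (2), the bounds

$$\nabla^2f(y)\preceq LI_d,\qquad \operatorname{tr}\big((\nabla^2f(y))_+\big)\le rL\qquad(y\in U) \tag{3}$$

hold with $r=K+\tau$. The source paper leaves $r$ implicit, so we allow any $r\in[0,K+\tau]$ for which (3) holds. This includes $r=\min\{d,K+\tau\}$. Put

$$D=\frac{d}{d+2}L(r+2),\qquad\text{so that}\qquad \tfrac23L\le D\le L(K+\tau+2). \tag{4}$$

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $\overline B(\theta,\mu)\subset U$ with $\mu>0$. Suppose that, for almost every $\xi$, the loss $\mathcal L(\cdot;\xi)$ is $C^2$ with $\rho_s$-Lipschitz Hessian on a neighborhood of this ball. Suppose also that $Z=\nabla\mathcal L(\theta;\xi)$ has $\mathbb EZ=g$ and $\mathbb E\|Z-g\|^2\le\sigma^2$. Take $0<\eta\le1/(4D)$ and set*

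$$e_\mu=\frac{d\rho_s\mu^2}{6},\qquad \lambda=\min\Big\{\frac{\eta\nu}{8},\frac{D}{12Ld}\Big\},\qquad A_{\eta,\lambda}=\frac{\eta L}{\lambda^4}+\frac9{\lambda^2}.$$

*If $\eta e_\mu\le\lambda\mu$ and $\theta^+\in U$ almost surely, then*

$$\mathbb E[f(\theta^+)-f^\star]\le(1-\eta\nu)(f(\theta)-f^\star)+\eta^2D\sigma^2+\Big(1+\frac1\lambda\Big)L\eta^2e_\mu^2. \tag{5}$$

*In particular, the bound of Anonymous (2026) holds:*

$$\mathbb E[f(\theta^+)-f^\star]\le\Big(1-\frac{\eta\nu}2\Big)(f(\theta)-f^\star)+\eta^2D\sigma^2+\eta A_{\eta,\lambda}e_\mu^2. \tag{6}$$

*Proof.* Write $\widehat g_\mu=X+b$, where $X=d(v^\top Z)v$ and $b$ is the finite-difference error. The point $w=\theta+\eta b/\lambda$ lies in the query ball, and

$$\frac{\theta^++\lambda w}{1+\lambda}=\theta-\frac{\eta}{1+\lambda}X$$

does not involve $b$. Lemma 2 passes from $\theta^+$ to this point, and Lemma 1 averages over $v$. Appendix A.3 gives the complete calculation. □

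Table 1: Ingredients of the two proofs of Theorem 2.

| Task | Source paper | This paper |
|---|---|---|
| Average the error-free step | Harmonic extension, maximum principle, density of a reflected direction, mixture of Poisson kernels | Mean value inequality in a hyperplane |
| Remove the finite-difference error | Large and small projections, large and small sample gradients, anti-concentration | One convex combination |

**Remark 1.** The source paper's averaging lemma (its Lemma 2) uses only the full trace and has $r+2$ where our Lemma 1 has $r+3$. We do not reprove that lemma, because Theorem 2 needs neither feature. Assumption 2 bounds the *positive* trace, which controls the Laplacian along every hyperplane.

**Corollary 1** (Anonymous, 2026)**.** *Run (1) from a deterministic $\theta_0$ with fixed $\eta,\mu$. Suppose the hypotheses of Theorem 2 hold almost surely at each of $T$ steps, conditionally on the past. With $\Delta_0=f(\theta_0)-f^\star$,*

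$$\mathbb E[f(\theta_T)-f^\star]\le e^{-\eta\nu T/2}\Delta_0+\frac{2\eta D\sigma^2}{\nu}+\frac{2A_{\eta,\lambda}e_\mu^2}{\nu}. \tag{7}$$

*Let $0<\epsilon\le\Delta_0$, take $\eta=\frac{\nu\epsilon}{8D(\sigma^2+\nu\epsilon)}$, and suppose also that $A_{\eta,\lambda}e_\mu^2\le\nu\epsilon/8$. Then the expected gap is at most $\epsilon$ when the number of queries is*

$$2T=2\left\lceil\frac{16L(K+\tau+2)}{\nu}\Big(1+\frac{\sigma^2}{\nu\epsilon}\Big)\log\frac{2\Delta_0}{\epsilon}\right\rceil.$$

*Proof.* Iterate (6). See Appendix A.4. □

## 5 CONCLUSION

The descent theorem for ZO-SGD under symmetry follows from Taylor's theorem, the mean value inequality, and one convex combination. Symmetry enters only through (3), so the proof applies to any objective with those curvature bounds. The limitations of the original theorem remain: it assumes uniform geometry, the Polyak–Łojasiewicz condition, and that queries and iterates stay in $U$.

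## AI DISCLOSURE

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A THEORETICAL RESULTS

### A.1 Supporting Lemmas

Here $U$ is open and convex, $f\in C^2(U)$ satisfies (3), and $F=f-f^\star\ge0$ on $U$. Taylor's theorem gives

$$F(y)\le F(x)+\nabla F(x)^\top(y-x)+\tfrac L2\|y-x\|^2\qquad(x,y\in U). \tag{8}$$

**Lemma 1.** *Let $x\in U$, $z\in\mathbb R^d$ and $X=d(v^\top z)v$. If $x-X\in U$ for every unit vector $v$, then*

$$\mathbb E_vF(x-X)\le F(x)-\nabla F(x)^\top z+\frac{d}{d+2}\cdot\frac{L(r+3)}2\|z\|^2.$$

*The coefficient of $\|z\|^2$ is at most $\frac34D$.*

*Proof.* If $z=0$ or $d=1$, then $X=z$ and (8) suffices. Otherwise put $s=v^\top z/\|z\|$ and split the step along $z$ and $z^\perp$:

$$x-X=c-Y,\qquad c=x-ds^2z,\qquad Y\perp z,\qquad \|Y\|^2=d^2s^2(1-s^2)\|z\|^2.$$

Given $s$, the point $c-Y$ is uniform on the sphere of radius $\|Y\|$ about $c$ in the hyperplane $c+z^\perp$. That sphere lies in $U$, and by convexity so does the $(d-1)$-dimensional ball it bounds.

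The Laplacian of $F$ within this hyperplane is a sum over an orthonormal basis $(u_i)$ of $z^\perp$:

$$\Delta_\perp F=\sum_iu_i^\top(\nabla^2F)u_i\le\operatorname{tr}\big((\nabla^2F)_+\big)\le rL.$$

Let $B_t$ be the ball of radius $t\le\|Y\|$ about $c$ in the hyperplane, and let $\phi(t)$ be the mean of $F$ over $\partial B_t$. Then $\phi'(t)$ is the mean outward derivative, so the divergence theorem gives

$$\phi'(t)=\frac1{|\partial B_t|}\int_{B_t}\Delta_\perp F\le\frac{rL\,t}{d-1}.$$

(For $d=2$, the boundary is two points and this is the fundamental theorem of calculus.) Integrate from $\phi(0)=F(c)$, and bound $F(c)$ by (8):

$$\mathbb E[F(x-X)\mid s]\le F(x)-ds^2\,\nabla F(x)^\top z+\frac{Ld^2}2\Big(s^4+\frac{r\,s^2(1-s^2)}{d-1}\Big)\|z\|^2.$$

Now insert the standard spherical moments $\mathbb Es^2=\frac1d$ and $\mathbb Es^4=\frac3{d(d+2)}$, whose difference is $\frac{d-1}{d(d+2)}$. The last claim follows from $\frac12(r+3)\le\frac34(r+2)$. □

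**Lemma 2.** *Let $y,w\in U$, $\lambda>0$ and $p=(y+\lambda w)/(1+\lambda)$. Then*

$$F(y)\le(1+\lambda)F(p)+\frac L2\Big(1+\frac1\lambda\Big)\|y-p\|^2.$$

*Proof.* Since $F(w)\ge0$, we have $F(y)\le F(y)+\lambda F(w)$. Bound both terms on the right by (8) with base point $p$. Because $w-p=-(y-p)/\lambda$, the gradient terms cancel and the stated bound remains. □

### A.2 Proof of Theorem 1

Let $E$ be the span of the eigenvectors of $M$ with eigenvalue greater than $\delta$. Every nonzero $q\in E$ has $\|Mq\|>\delta\|q\|$, so $E\cap T_\theta=\{0\}$ and $\dim E\le k$. Hence the $m$ smallest eigenvalues of $M_+$ are at most $\delta$. The other $k$ are at most $\ell$, which proves the first inequality.

Invariance gives $\nabla f(y)^\top V_\omega(y)=0$ on $U$. Differentiating at $y=\theta$ gives $MV_\omega(\theta)=-DV_\omega(\theta)^\top g$, so $\delta\le\kappa\|g\|$. For the effective rank, divide (2) by $\ell$ and use $\operatorname{tr}(M_+)\le d\ell$. □

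### A.3 Proof of Theorem 2

Fix a sample $\xi$ for which the loss has the stated regularity and $\theta^+\in U$ for almost every $v$. By Fubini's theorem, almost every $\xi$ qualifies.

**Cancelling the error.** Expand $\mathcal L(\theta\pm\mu v;\xi)$ to second order. The even terms cancel in (1), and each remainder has size at most $\rho_s\mu^3/6$. Thus $\widehat g_\mu=X+b$ with $X=d(v^\top Z)v$ and $\|b\|\le e_\mu$. Set

$$h=\frac\eta{1+\lambda},\qquad w=\theta+\frac\eta\lambda b,\qquad p=\frac{\theta^++\lambda w}{1+\lambda}=\theta-hX.$$

The condition $\eta e_\mu\le\lambda\mu$ gives $w\in\overline B(\theta,\mu)\subset U$. Since $\theta^+$ is continuous in $v$, it lies in $\overline U$ for every $v$. A strict convex combination of a point of $\overline U$ and a point of the open convex set $U$ lies in $U$ (Rockafellar, 1970, Theorem 6.1). Hence $p\in U$ for every $v$.

We have $\theta^+-p=-\lambda hX-\eta b$, so $\|\theta^+-p\|^2\le2\lambda^2h^2\|X\|^2+2\eta^2e_\mu^2$. Since $(1+\lambda)h^2\le\eta^2$, Lemma 2 gives, for almost every $v$,

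$$F(\theta^+)\le(1+\lambda)F(p)+\lambda L\eta^2\|X\|^2+R,\qquad R=\Big(1+\frac1\lambda\Big)L\eta^2e_\mu^2.$$

**Averaging.** Apply Lemma 1 to $F(p)$ with $x=\theta$ and $z=hZ$, and use $\mathbb E_v\|X\|^2=d\|Z\|^2$:

$$\mathbb E_vF(\theta^+)\le(1+\lambda)F(\theta)-\eta g^\top Z+\eta^2\big(\tfrac34D+\lambda Ld\big)\|Z\|^2+R.$$

Here $\frac34D+\lambda Ld\le D$, because $\lambda Ld\le D/12$. As $F\ge0$, Tonelli's theorem lets us average over $\xi$. Using $\mathbb EZ=g$, $\mathbb E\|Z\|^2\le\|g\|^2+\sigma^2$ and $\eta D\le\frac14$, we get

$$\mathbb EF(\theta^+)\le(1+\lambda)F(\theta)-\tfrac34\eta\|g\|^2+\eta^2D\sigma^2+R.$$

Now $\|g\|^2\ge2\nu F(\theta)$ and $\lambda\le\eta\nu/8$ give (5).

Finally, (4) and $\nu\le L$ give $\lambda\le L/(32D)<\frac12$. Therefore $1+1/\lambda\le\lambda^{-4}$, so $R\le\eta A_{\eta,\lambda}e_\mu^2$ and (6) follows. □

### A.4 Proof of Corollary 1

This is the standard iteration, as in the source paper. Apply (6) conditionally at each step and take expectations of the nonnegative gaps. Since $0<\eta\nu<1$, we have $(1-\eta\nu/2)^T\le e^{-\eta\nu T/2}$ and $\sum_{j\ge0}(1-\eta\nu/2)^j=2/(\eta\nu)$. This gives (7).

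With the stated parameters, (4) gives $T\ge\frac2{\eta\nu}\log\frac{2\Delta_0}\epsilon$. The three terms of (7) are then at most $\epsilon/2$, $\epsilon/4$ and $\epsilon/4$. Each step uses two queries. □
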